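# The Optimal Error Probability Below the Critical Rate in Gaussian and Fading Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the error probability of the best codes below the critical rate, where the sphere packing bound is exponentially loose.

We begin with the Gaussian channel, with or without a power constraint. Let $E_{\rm cr}$ be its error exponent at the critical rate, and fix $\kappa>0$. Take any code of large length $n$ whose error probability lies between $e^{-n^2}$ and $e^{-n(E_{\rm cr}+\kappa)}$. We prove that after an exponentially small fraction of its codewords is deleted, the union bound is at most $1+e^{-cn}$ times the original error probability. The threshold $E_{\rm cr}$ cannot be lowered. Hence, at every fixed normalized log density (NLD) below the critical one, the optimal error probability of infinite constellations in this channel is asymptotic to a minimal pair energy.

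We then evaluate this minimum on an interval of $0.068$ nats per real dimension below the critical NLD. There we determine the optimal error probability up to a factor $1+O(1/n)$, and lattices attain it. This also holds for full dimensional constellations in i.i.d. scalar and MIMO fading known to the receiver, provided the fading matrix has full column rank and satisfies a negative moment condition. For equal energy codes in the Gaussian channel we obtain the exact asymptotics on an interval below the critical rate, at every signal to noise ratio.

## 1 Introduction

An infinite constellation (IC) is a code without a power constraint. Its size is measured by the number of points per unit volume, and the normalized logarithm of this density takes the place of the rate. Poltyrev [2] introduced the model for additive white Gaussian noise (AWGN) and found its capacity $\delta^*$. He also found its error exponent above a critical NLD $\delta_{\rm cr}$. Vituri's thesis [1] carried the model over to fading channels. Besides their dispersion, it derived a random coding exponent and a critical NLD for scalar fading.

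Above $\delta_{\rm cr}$, the sphere packing bound determines the optimal error probability in the AWGN channel within a constant factor [3]. Below $\delta_{\rm cr}$ it misses even the exponent. In that region a random code typically errs to a single competitor, so its union bound is accurate. A converse must deal with arbitrary codes, whose pairwise error events might overlap heavily. The converses known to us lose subexponential factors.

In this paper we show that the overlaps are negligible for every code that beats the critical exponent, once a few codewords are deleted. Without a power constraint, the threshold on the error probability is $(2/e)^{n/2}$. In particular, every lattice $\Lambda\subset\mathbb R^n$ with $e^{-n^2}\le P_e(\Lambda)\le(2/e)^{n/2}e^{-\kappa n}$ satisfies
$$P_e(\Lambda)=\big(1-O(e^{-cn})\big)\sum_{v\in\Lambda\setminus\{0\}}Q\Big(\frac{\|v\|}{2\sigma}\Big),$$
where $\sigma^2$ is the noise variance and $c=c(\kappa)>0$.

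The proof is a change of measure. If the error events overlap heavily, they define a noise distribution under which decoding almost always fails. Stam's inequality bounds its divergence from the true noise by about $nE_{\rm cr}$, whatever the geometry of the code. So the code cannot have been more reliable than the threshold.

Combining this with a lower bound on pair energies, we obtain for the AWGN channel
$$P_e^*(n,\delta)=\Big(1+O\Big(\frac1n\Big)\Big)\frac{e^{n\delta}(8\pi\sigma^2)^{n/2}}{\sqrt{2\pi n}},\qquad \delta_{\rm cr}-0.068\le\delta<\delta_{\rm cr},\tag{1.1}$$
together with its counterparts for fading channels and for equal energy codes.

Sections 2 and 3 contain the definitions and the earlier results. Section 4 treats the union bound. Section 5 derives the exact error probability, and Section 6 lists what remains open. Two auxiliary lemmas are proved in the appendices.

## 2 Basic Definitions

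### 2.1 Notation

Logarithms are natural. $\mathrm{Ball}(\rho)$ and $\mathrm{Cb}(a)$ are the centered ball of radius $\rho$ and cube of side $a$. The volume of the unit ball in $\mathbb R^n$ is $V_n$. The Gaussian tail function satisfies, for $x>0$,
$$\max\Big\{\frac1{1+x},\ \frac1x-\frac1{x^3}\Big\}\le\sqrt{2\pi}\,e^{x^2/2}Q(x)\le\frac1x.\tag{2.1}$$
A standard normal vector $z\in\mathbb R^n$ satisfies
$$E\,e^{\|z\|^2/4}=2^{n/2},\qquad \Pr\{\|z\|^2>(1+\eta)n\}\le e^{-\eta^2n/8}\quad(0<\eta\le1).\tag{2.2}$$

### 2.2 Finite Constellations in the AWGN Channel

A finite constellation (FC) is a set $\mathcal C=\{x_1,\dots,x_M\}\subset\mathbb R^n$, used with noise $N(0,\sigma^2I_n)$. It has *SNR at most* $A\in(0,\infty]$ if $\|x_i\|^2\le nA\sigma^2$ for all $i$. The value $A=\infty$ imposes no constraint.

Let $P_i$ be the error probability of $x_i$ under maximum likelihood (ML) decoding, and let $d_{ij}=\|x_i-x_j\|$. The average error probability and the union bound are
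$$P_e(\mathcal C)=\frac1M\sum_iP_i,\qquad U(\mathcal C)=\frac1M\sum_{i\ne j}Q\Big(\frac{d_{ij}}{2\sigma}\Big).$$
Sums over $i\ne j$ run over ordered pairs. Always $P_e\le U$, and deleting codewords cannot increase any remaining $P_i$.

### 2.3 Infinite Constellations in Fading Channels

The fast fading channel is
$$y_l=H_lx_l+z_l,\qquad l=1,\dots,n.$$
The $H_l$ are i.i.d. real $r\times t$ matrices of rank $t$, known to the receiver. The $z_l\sim N(0,\sigma^2I_r)$ are independent of each other and of the fading. We write $G_l=\det(H_l^TH_l)^{1/2}$. The AWGN channel is the case $t=r=1$, $H_l=1$. A complex channel is treated as a real one of twice the dimensions.

An IC is a locally finite set $S\subset\mathbb R^{nt}$. Following [1], put $M(S,a)=|S\cap\mathrm{Cb}(a)|$ and define the NLD $\delta$ and the error probability by
$$e^{n\delta}=\limsup_{a\to\infty}\frac{M(S,a)}{a^{nt}},\qquad P_e(S)=E\Big\{\limsup_{a\to\infty}\frac1{M(S,a)}\sum_{s\in S\cap\mathrm{Cb}(a)}P_e(s\mid H^n)\Big\}.$$
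Here $H^n=\mathrm{diag}(H_1,\dots,H_n)$, and decoding is ML. The infimum of $P_e(S)$ at NLD $\delta$ is $P_e^*(n,\delta)$.

For a periodic IC in the AWGN channel, $U(S)$ is the average over one period of $\sum_{s'\ne s}Q(\|s-s'\|/2\sigma)$. Its infimum over periodic ICs of NLD $\delta$ is $U^*(n,\delta)$.

## 3 Previous Results

### 3.1 Error Exponents

For the Gaussian channel with SNR $A$, put
$$\tau_A=\frac12\Big(1+\frac A2-\sqrt{1+\frac{A^2}4}\Big),\quad E_{\rm cr}(A)=\tau_A+\frac12\ln(1-\tau_A),\quad R_{\rm cr}(A)=\frac12\ln\Big(1+\frac A2-\tau_A\Big).$$
Shannon's random coding exponent is $E_{\rm cr}+R_{\rm cr}-R$ for $R\le R_{\rm cr}$. Between $R_{\rm cr}$ and capacity it equals the sphere packing exponent, which lies strictly above this line [4], [5, §7.4].

We set $\tau_\infty=\frac12$, so that $E_{\rm cr}(\infty)=\frac12\ln\frac e2$. For ICs in the AWGN channel,
$$\delta^*=\frac12\ln\frac1{2\pi e\sigma^2},\qquad\delta_{\rm cr}=\delta^*-\frac12\ln2,$$
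and the random coding exponent below $\delta_{\rm cr}$ is $E_{\rm cr}(\infty)+\delta_{\rm cr}-\delta$ [2]. The upper bound in (1.1), with its constant, is due to Ingber, Zamir and Feder [3]. Tightness results for the *average* code or lattice appear in [6], [7], [8].

### 3.2 Converse Bounds Below the Critical Rate

The closest work is that of Barg and McGregor [9], Burnashev [10], and Ben-Haim and Litsyn [11]. They bound the error probability from below through the distance spectrum. This shows that the random coding *exponent* of the power constrained channel is tight on certain intervals below $R_{\rm cr}$. We follow their general plan, but our reduction to pairs is different and loses only a factor tending to one. A reduction to a pair energy for fixed length and code size, as the SNR grows, appears in [12].

Cohn and de Courcy-Ireland [13] showed that random lattices asymptotically minimize Gaussian pair energy, in a range that corresponds here to $\delta>\delta^*-\ln(4/e)\approx\delta^*-0.386$. Our Lemma 5.2 reaches $\delta^*-0.415$. It combines the interpolation method of Yudin [14] and Cohn and Kumar [15] with the passage from spheres to Euclidean space used by Kabatiansky and Levenshtein [16].

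### 3.3 Tools

**Stam's inequality** [17]. A smooth density $p$ on $\mathbb R^n$ with finite second moment and finite Fisher information $\mathcal F=\int p\,\|\nabla\ln p\|^2$ has differential entropy at least $\frac n2\ln(2\pi en/\mathcal F)$.

**The Minkowski–Hlawka–Siegel theorem** [18]. For $N\ge2$, $\gamma>0$ and an integrable Borel function $f\ge0$ on $\mathbb R^N$, some lattice of density $\gamma$ satisfies $\sum_{v\ne0}f(v)\le\gamma\int f$.

**Gegenbauer polynomials.** Let $\nu(du)\propto(1-u^2)^{(n-3)/2}du$ be the law of the inner product of two independent uniform unit vectors in $\mathbb R^n$. Let $p_0,p_1,\dots$ be its orthonormal polynomials, with positive leading coefficients. Let $u_1<\dots<u_k$ be the zeros of $p_k$. A polynomial is *positive definite* if it is a nonnegative combination of the $p_j$.

- **(G1)** Products of positive definite polynomials are positive definite. Such a polynomial $h$ satisfies $\sum_{i,j}h(\langle v_i,v_j\rangle)\ge N^2\int h\,d\nu$ for any $N$ unit vectors. Also, $p_j(1)^2$ is the dimension of the space of spherical harmonics of degree $j$ [15], [16].
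- **(G2)** The product $\prod_{i\le j}(u-u_i)$ is positive definite for every $j\le k$ [15, Theorem 3.1].
- **(G3)** If $n\to\infty$ and $k/n\to\ell>0$, then $u_k\to\sqrt{1-(1+2\ell)^{-2}}$ [16]. In the same limit, $\frac1n\ln\binom{n+k}k\to\mathsf h(\ell)=(1+\ell)\ln(1+\ell)-\ell\ln\ell$.

## 4 The Union Bound Below the Critical Rate

This section concerns the AWGN channel. We state the result, prove the bound on which it rests, and then pass to lattices and ICs.

### 4.1 Main Result

**Theorem 4.1.** *For every $\kappa>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $A\in(0,\infty]$. Let $\mathcal C\subset\mathbb R^n$ be an FC with SNR at most $A$ and $P_e(\mathcal C)\le P$, where*
$$e^{-n^2}\le P\le e^{-n(E_{\rm cr}(A)+\kappa)}.$$
*Then some $\mathcal C'\subseteq\mathcal C$ satisfies*
$$|\mathcal C'|\ge(1-e^{-cn})|\mathcal C|,\qquad U(\mathcal C')\le(1+e^{-cn})P,$$
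*and distinct points of $\mathcal C'$ are at squared distance at least $4\kappa n\sigma^2$.*

Section 5.4 shows that no smaller constant can replace $E_{\rm cr}(A)$.

### 4.2 The Competitors Bound

We take $\sigma=1$ for the rest of Section 4. Let $\phi$ be the standard normal density on $\mathbb R^n$, and define the following functions of the output $y$:
$$z_i=y-x_i,\qquad\phi_i=\phi(z_i),\qquad f=\sum_i\phi_i,\qquad q_i=\frac{\phi_i}f,\qquad\bar z=\sum_iq_iz_i.$$
Let $\ast=\ast(y)$ be the index of the nearest codeword, which is unique almost everywhere. Then
$$\int f(1-q_\ast)\,dy=\int\sum_{i\ne\ast}\phi_i\,dy=MP_e(\mathcal C).\tag{4.1}$$

**Lemma 4.1** (Local counting). *If all $P_i\le\frac12$, then for every $y$,*
$$\sum_ie^{-\|z_i\|^2/16}\le e^{4n},\qquad D(y):=\sum_iq_i\|z_i\|^2\le2\|z_\ast\|^2+16n.$$

*Proof.* See Appendix A. ∎

**Definition 4.1.** Let $P\ge e^{-n^2}$. An FC with SNR at most $A$ is *$(\kappa,P)$-reliable* if $P_e(\mathcal C)\le P$ and $\max_iP_i\le e^{-n(E_{\rm cr}(A)+\kappa)}$.

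**Lemma 4.2** (Competitors bound). *For every $\kappa>0$ there is $\theta\in(0,\frac1{20}]$ such that, for $n\ge n_0(\kappa)$, every $(\kappa,P)$-reliable FC satisfies*
$$\int\Big(\sum_{i\ne\ast}\sqrt{\phi_i}\;q_i^{-\theta}\Big)^2dy\le64\,n^3MP.\tag{4.2}$$

*Proof.* We may assume $M\ge2$. Put
$$g_i=\sqrt{\phi_i}\;q_i^{-\theta}(1-q_i)^3,\qquad g=\sum_ig_i,\qquad T=\int g^2dy.$$
Since $q_i\le\frac12$ for $i\ne\ast$, it suffices to prove $T\le n^3MP$. Suppose instead that
$$T>n^3MP.\tag{4.3}$$
The constants in $O(\cdot)$ below are absolute. We take $\theta$ small, and then $n$ large in terms of $\theta$ and $\kappa$.

*Step 1: The tilted distribution.* Let $(I,J,Y)$ have joint density $g_i(y)g_j(y)/T$, with $i=j$ allowed. This is a weighted form of Gallager's tilting at $\rho=1$. Given $Y$, the indices $I$ and $J$ are independent and identically distributed.

From $\nabla\ln q_i=\bar z-z_i$ we get
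$$\nabla\ln g_i=-\frac{z_i}2+e_i,\qquad e_i=\Big(\theta+\frac{3q_i}{1-q_i}\Big)(z_i-\bar z).\tag{4.4}$$
Each $e_i$ is bounded, because $\|z_i-\bar z\|\le(1-q_i)\,\mathrm{diam}\,\mathcal C$. Also $0<g_i\le\sqrt f$. So all moments below are finite, and integration by parts is valid.

Define
$$m=\frac{x_I+x_J}2,\qquad W=Y-m=\frac{z_I+z_J}2,\qquad\hat z=E\{z_I\mid Y\},$$
$$w^2=E\|W\|^2,\qquad4n\tau=E\|z_I-\hat z\|^2=E\|x_I-E\{x_I\mid Y\}\|^2.$$
Conditional independence gives $w^2=E\|\hat z\|^2+2n\tau$, and therefore
$$E\|z_I\|^2=w^2+2n\tau\le2w^2,\qquad E\Big\|\frac{z_I+\hat z}2\Big\|^2=w^2-n\tau,\qquad E\Big\|\frac{x_I-x_J}2\Big\|^2=2n\tau.\tag{4.5}$$

*Step 2: The correction $e_I$ is small.* Let $\varepsilon^2=E\|e_I\|^2$. For every $i$ we have $q_i(1-q_i)\le1-q_\ast$. Hence
$$\sum_ig_i\frac{q_i^2}{(1-q_i)^2}\|z_i-\bar z\|^2=\sqrt f\sum_iq_i^{5/2-\theta}(1-q_i)\|z_i-\bar z\|^2\le\sqrt f\,(1-q_\ast)D.$$
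By Lemma 4.1,
$$\int f(1-q_\ast)D^2dy\le\sum_i\int_{\{\ast\ne i\}}\phi_i\,(2\|z_i\|^2+16n)^2dy=O(n^4)MP.$$
Here we used (4.1) where $\|z_i\|^2\le8n^2$. By (2.2), the rest of each integral is at most $e^{-n^2}\le P$.

The pair $(I,Y)$ has density $g_ig/T$. So the Cauchy–Schwarz inequality and (4.3) give
$$E\Big\{\frac{q_I^2}{(1-q_I)^2}\|z_I-\bar z\|^2\Big\}\le\Big(\frac1T\int f(1-q_\ast)D^2dy\Big)^{1/2}=O(\sqrt n).$$
Moreover $\|z_i-\bar z\|^2\le2\|z_i\|^2+2D\le6\|z_i\|^2+32n$. With (4.4) and (4.5), this yields
$$\varepsilon\le5\theta w+8\theta\sqrt n+O(n^{1/4}).\tag{4.6}$$

Given $(I,J)$, the logarithmic gradient of the density of $Y$ is $-W+e_I+e_J$. Integration by parts gives
$$w^2=n+E\langle W,e_I+e_J\rangle,\qquad E\langle m,W\rangle=E\langle m,e_I+e_J\rangle.\tag{4.7}$$
The first identity implies $|w-\sqrt n|\le2\varepsilon$. Combining this with (4.6) and $\theta\le\frac1{20}$, we find
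$$\varepsilon=O(\theta\sqrt n),\qquad w^2=n(1+O(\theta)).\tag{4.8}$$

*Step 3: A bound on $\tau$.* Let $s^2=E\|m\|^2$. By (4.5), $s^2=E\|x_I\|^2-2n\tau\le n(A-2\tau)$. Compare the conditional mean of $x_I$ with the estimator $\lambda Y$, where $\lambda=s^2/(s^2+n)$:
$$4n\tau\le E\Big\|\frac{x_I-x_J}2+(1-\lambda)m-\lambda W\Big\|^2=2n\tau+E\|(1-\lambda)m-\lambda W\|^2.$$
The cross term vanishes because exchanging $I$ and $J$ reverses its sign.

By (4.7) and (4.8), $|E\langle m,W\rangle|=O(\theta s\sqrt n)$. So the last expectation is at most $1+O(\theta)$ times $(1-\lambda)^2s^2+\lambda^2n=ns^2/(s^2+n)$. Thus
$$2\tau\le(1+O(\theta))\frac{A-2\tau}{1+A-2\tau},$$
where the fraction is read as $1$ if $A=\infty$. The fraction is nonincreasing in $\tau$ and equals $2\tau_A$ at $\tau=\tau_A$. Hence
$$\tau\le\tau_A+O(\theta).\tag{4.9}$$

*Step 4: The divergence is at most critical.* Let $\mathcal D$ be the relative entropy of the law of $Y$ given $I$ with respect to $\phi_I$, averaged over $I$. The conditional density is proportional to $g_Ig$. Its logarithmic gradient is
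$$-\frac{z_I+\hat z}2+e_I+E\{e_I\mid Y\}.$$
By (4.5) and (4.8), its average Fisher information is $\mathcal F=n(1-\tau+O(\theta))$. Stam's inequality and the concavity of the logarithm give
$$\mathcal D\le\frac{E\|z_I\|^2-n}2+\frac n2\ln\frac{\mathcal F}n=n\Big(\tau+\frac12\ln(1-\tau)+O(\theta)\Big).$$
The function $\tau+\frac12\ln(1-\tau)$ increases on $[0,\frac12]$, and its derivative is at most $\frac12$ on $[0,1)$. By (4.9),
$$\mathcal D\le n\big(E_{\rm cr}(A)+O(\theta)\big).\tag{4.10}$$

*Step 5: The decoder fails under the tilted distribution.* We have $g_\ast^2\le f(1-q_\ast)$. By the Cauchy–Schwarz inequality, (4.1) and (4.3),
$$\Pr\{I=\ast(Y)\}=\frac1T\int g_\ast g\,dy\le\Big(\frac{MP}T\Big)^{1/2}\le n^{-3/2}.$$
By data processing, a law that gives probability $p$ to the error event of $x_i$ has divergence at least $p\ln(1/P_i)-\ln2$ from $\phi_i$. Therefore
$$\mathcal D\ge(1-n^{-3/2})\,n\,(E_{\rm cr}(A)+\kappa)-\ln2.$$
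This contradicts (4.10) when $\theta$ is small enough in terms of $\kappa$ and $n$ is large. ∎

### 4.3 Proof of the Main Result

Lemma 4.2 shows that the union bound loses at most a polynomial factor. The weights $q_i^{-\theta}$ let us remove that factor. Write $B_{ij}=e^{-d_{ij}^2/8}$ and $B_i=\sum_{j\ne i}B_{ij}$.

**Lemma 4.3** (Overlaps). *For every $\kappa>0$ there is $c'>0$ such that, for $n\ge n_0(\kappa)$, every $(\kappa,P)$-reliable FC has the following properties.*

1. $\sum_iB_i\le n^5MP$.
2. *If also $B_i\le e^{-\kappa n}$ for all $i$, then $U(\mathcal C)\le P_e(\mathcal C)+e^{-c'n}P$.*

*Proof.* We may assume $\kappa\le1$. Let $\Omega_{ij}=\{y:\ast(y)\notin\{i,j\}\}$. Recall that $Q(d_{ij}/2)$ is the integral of $\phi_i$ over $\{\phi_j>\phi_i\}$. Sum this over $i\ne j$. By (4.1), the terms with $j=\ast$ contribute $MP_e$. Hence
$$M(U-P_e)\le\sum_{i\ne j}\int_{\Omega_{ij}}\sqrt{\phi_i\phi_j}\,dy.\tag{4.11}$$
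Lemma 4.2 now gives $U\le65n^3P$.

If $d_{ij}\le5n$, then $B_{ij}\le7nQ(d_{ij}/2)$ by (2.1). By Lemma 4.1 at $y=x_i$, the other pairs contribute at most $e^{-25n^2/16+4n}\le P$ to $B_i$. This proves part 1.

For part 2, let $m_{ij}$ be the midpoint of $x_i$ and $x_j$. Call the pair *shielded* if some $k\notin\{i,j\}$ satisfies
$$\|x_k-m_{ij}\|^2\le d_{ij}^2/4+2\kappa n.$$
The parallelogram law then gives $d_{ik}^2+d_{jk}^2\le d_{ij}^2+4\kappa n$, that is, $B_{ij}\le e^{\kappa n/2}B_{ik}B_{jk}$. Since $\int\sqrt{\phi_i\phi_j}=B_{ij}$, the shielded pairs contribute to (4.11) at most
$$e^{\kappa n/2}\sum_kB_k^2\le e^{-\kappa n/2}n^5MP.\tag{4.12}$$

Now take a pair that is not shielded, and put $\eta=\theta\kappa/2$. Suppose $m_{ij}+v\in\Omega_{ij}$, and let $k$ be the nearest index at that point. The function $\ln(\phi_k/\phi_i)$ is affine. It is below $-\kappa n$ at $m_{ij}$ and nonnegative at $m_{ij}+v$. So it is at least $\eta\kappa n$ at $m_{ij}+(1+\eta)v$. The same holds with $j$ in place of $i$. The dilated point therefore lies in $\Omega_{ij}$, and there
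$$(q_iq_j)^{-\theta}\ge e^{2\theta\eta\kappa n}=e^{4\eta^2n}.$$

At $m_{ij}+v$ we have $\sqrt{\phi_i\phi_j}=B_{ij}\phi(v)$. For $\|v\|^2\le(1+\eta)n$,
$$\phi(v)\le e^{3\eta^2n}(1+\eta)^n\phi((1+\eta)v).$$
Change variables on this ball, and apply (2.2) outside it:
$$\int_{\Omega_{ij}}\sqrt{\phi_i\phi_j}\,dy\le e^{-\eta^2n}\int_{\Omega_{ij}}\sqrt{\phi_i\phi_j}\,(q_iq_j)^{-\theta}dy+e^{-\eta^2n/8}B_{ij}.$$
By Lemma 4.2 and part 1, the sum over these pairs is at most $(64n^3e^{-\eta^2n}+n^5e^{-\eta^2n/8})MP$. Adding (4.12) proves part 2. ∎

*Proof of Theorem 4.1.* First delete the codewords with $P_i>e^{-n(E_{\rm cr}(A)+\kappa/2)}$. By Markov's inequality, they form a fraction at most $e^{-\kappa n/2}$. Every subset of the remaining FC that has at least $M/2$ points is $(\kappa/2,2P)$-reliable.

By part 1 of Lemma 4.3, the average of $B_i$ in the remaining FC is at most $2n^5P\le2n^5e^{-\kappa n}$. Delete the codewords with $B_i>e^{-\kappa n/2}$, a fraction at most $2n^5e^{-\kappa n/2}$. Call the result $\mathcal C'$.

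In $\mathcal C'$ we have $B_{ij}\le e^{-\kappa n/2}$, which is the claimed distance bound. Part 2 of Lemma 4.3 gives
$$U(\mathcal C')\le P_e(\mathcal C')+2e^{-c'n}P\le\frac{|\mathcal C|}{|\mathcal C'|}P+2e^{-c'n}P.$$
The theorem follows for any $c<\min(c',\kappa/2)$. ∎

### 4.4 Extension to Lattices and Infinite Constellations

**Theorem 4.2.** *In the AWGN channel the following hold.*

1. *For every $\kappa>0$ there is $c>0$ such that, for large $n$, every lattice $\Lambda\subset\mathbb R^n$ with $e^{-n^2}\le P_e(\Lambda)\le(2/e)^{n/2}e^{-\kappa n}$ satisfies*
$$P_e(\Lambda)\le U(\Lambda)\le(1+e^{-cn})P_e(\Lambda).$$
2. *For every fixed $\delta<\delta_{\rm cr}$ there is $c>0$ such that, for large $n$,*
$$P_e^*(n,\delta)\le U^*(n,\delta)\le(1+e^{-cn})P_e^*(n,\delta).$$

*Proof.* The left inequalities are the union bound. The constant $c\le1$ below is that of Theorem 4.1, and is decreased at the end.

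For part 1, apply Theorem 4.1 with $A=\infty$ to $\mathcal C=\Lambda\cap\mathrm{Cb}(a)$ and $P=P_e(\Lambda)$. Deleting one point removes at most $2U(\Lambda)$ from the sum over ordered pairs. So
$$U(\mathcal C)-2e^{-cn}U(\Lambda)\le(1+e^{-cn})P_e(\Lambda).$$
As $a\to\infty$ we have $U(\mathcal C)\to U(\Lambda)$, which proves the claim.

For part 2, take $\kappa=(\delta_{\rm cr}-\delta)/2$ and write $P^*=P_e^*(n,\delta)$. The sphere and ML bounds of [3] give $e^{-n^2}\le P^*\le e^{-n(E_{\rm cr}(\infty)+2\kappa)}$.

Put $\epsilon=e^{-cn}$, and choose an IC of NLD $\delta$ with error probability below $(1+\epsilon)P^*$. It contains FCs $\mathcal C\subset\mathrm{Cb}(a)$, along a sequence $a\to\infty$, with $|\mathcal C|/a^n\to e^{n\delta}$ and $P_e(\mathcal C)\le(1+\epsilon)P^*$.

Shrink $\mathcal C$ by the factor $1-\epsilon$. This is equivalent to enlarging the noise, which multiplies its density at $z$ by at most $e^{\epsilon\|z\|^2}$. Split at $\|z\|^2=16n^2$ and use (2.2) for the tail. The new error probability is then at most $(1+O(n^2\epsilon))P^*$. Theorem 4.1 gives a subset of at least $(1-\epsilon)|\mathcal C|$ points with $U\le(1+O(n^2\epsilon))P^*$.

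Repeat this subset with period $(1-\epsilon)a+\sqrt a$ in each coordinate. As $a\to\infty$, the contribution to $U$ from different copies tends to zero. The lower limit of the density is at least $(1-\epsilon)^{1-n}e^{n\delta}>e^{n\delta}$. A final dilation brings the NLD to $\delta$ and can only decrease $U$. ∎

## 5 Error Probability of Infinite Constellations in Fast Fading Channels

In this section we evaluate the optimal error probability. The converse and direct parts are proved in Sections 5.2 and 5.3. Section 5.4 treats the power constrained Gaussian channel.

### 5.1 Main Result

**Theorem 5.1.** *Consider the channel of Section 2.3, and suppose that $E\{G^{-1}(1+\ln^2G)\}<\infty$. Define*
$$\delta_{\rm cr}^H=\frac t2\ln\frac1{4\pi e\sigma^2}+\frac{E\{G^{-1}\ln G\}}{E\{G^{-1}\}}.$$
*Then for every fixed $\delta$ with $\delta_{\rm cr}^H-0.068\,t\le\delta<\delta_{\rm cr}^H$,*
$$P_e^*(n,\delta)=\Big(1+O\Big(\frac1n\Big)\Big)\frac{\big[e^\delta(8\pi\sigma^2)^{t/2}E\{G^{-1}\}\big]^n}{\sqrt{2\pi nt}}.\tag{5.1}$$
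*The same formula holds for the best lattice.*

For $t=r=1$, $\delta_{\rm cr}^H$ is the critical NLD of [1, Appendix I]. The choice $H=1$ gives (1.1). The moment condition holds for real Nakagami-$m$ fading with $m>\frac12$.

**Corollary 5.1.** *Consider complex i.i.d. $CN(0,1)$ fading with $t$ transmit antennas, $r>t$ receive antennas and noise $CN(0,\sigma^2I_r)$. Let $\psi$ be the digamma function, so that $\delta_{\rm cr}^H=\sum_{j=1}^t\psi(r-j)-t\ln(2\pi e\sigma^2)$. For full dimensional ICs and fixed $\delta\in[\delta_{\rm cr}^H-0.136\,t,\ \delta_{\rm cr}^H)$,*
$$P_e^*(n,\delta)=\frac{1+O(1/n)}{\sqrt{4\pi nt}}\Big[e^\delta(4\pi\sigma^2)^t\frac{(r-t-1)!}{(r-1)!}\Big]^n.$$

*Proof.* The real form of the channel has $2t$ inputs, noise variance $\sigma^2/2$ and $G=\det(H^\dagger H)$. This determinant is distributed as a product of independent Gamma variables of shapes $r,\dots,r-t+1$. Weighting by $G^{-1}$ lowers each shape by one. ∎

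### 5.2 Converse Part

We take $\sigma=1$ until the last proof of this subsection.

**Lemma 5.1** (Energy on the sphere). *Let $n\ge5$ and $k\ge1$. Let $F\ge0$ be continuous on $[-1,1]$, with nonnegative derivatives of all orders on $[-1,1)$. Suppose $F'\le LF$ on $[-1,u_k]$, and put*
$$N_0=\Big(1+2L+\frac n{1-u_k}\Big)\binom{n+k}k.$$
*There is a number $h_0\ge0$ with*
$$h_0\ge\int F\,d\nu-(k+1)\int_{u>u_k}F\,d\nu$$
*such that any $N$ unit vectors in $\mathbb R^n$ satisfy*
$$\sum_{i\ne j}F(\langle v_i,v_j\rangle)\ge N(N-N_0)h_0.$$

*Proof.* See Appendix B. ∎

To pass to Euclidean space, define the density of an FC by
$$\gamma(\mathcal C)=\frac{|\mathcal C|}{\mathrm{Vol}(\mathcal C+\mathrm{Ball}(2\sqrt n))}.$$
For $v\ne0$ and $\zeta=\|v\|^2/8$, put $\bar Q(v)=e^{-\zeta}/(2\sqrt{\pi\zeta})$. By (2.1),
$$(1-4/\|v\|^2)\,\bar Q(v)\le Q(\|v\|/2)\le\bar Q(v).\tag{5.2}$$

**Lemma 5.2** (Energy in space). *Uniformly over FCs with $\gamma(\mathcal C)\ge\frac12e^{n(\delta^*-0.415)}$,*
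$$\frac1M\sum_{i\ne j}\bar Q(x_i-x_j)\ge\big(1-O(1/n)\big)\,\gamma(\mathcal C)\int_{\mathbb R^n}\bar Q(v)\,dv.$$

*Proof.* Put $k=\lceil n/16\rceil$, $\rho^2=2n/0.542$ and $b=(n-3)/2$. By (G3), $u_k\to\sqrt{17}/9>0.458$. Take
$$F(u)=C_n\int_0^{\rho^2/4}s^{b-1}e^{-s}e^{(\rho^2/4-s)u}\,ds.$$
It satisfies the assumptions of Lemma 5.1 with $L=\rho^2/4$.

Let $\xi=\rho^2(1-u)/4$, and let $\Gamma_b$ be a Gamma variable of shape $b$. Then $F(u)$ is proportional to $e^{-\xi}(1+u)^{-b}\Pr\{\Gamma_b\le\rho^2/2-\xi\}$. So we can choose $C_n$ such that, under the measure $F\,d\nu$, the variable $\xi$ has density
$$\frac{\xi^be^{-\xi}}{\Gamma(b+1)}\Pr\{\Gamma_b\le\rho^2/2-\xi\},\qquad0\le\xi\le\rho^2/2.\tag{5.3}$$
The first factor concentrates exponentially around $\xi=n/2$, which corresponds to $u=0.458$. Near that point $\rho^2/2-\xi>n$, so the second factor is exponentially close to one. Hence $h_0\ge1-O(e^{-cn})$ for an absolute $c>0$.

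Let $\Sigma=\{x:\rho\le\|x\|\le\rho(1+n^{-2})\}$, and denote its volume by $|\Sigma|$. For large $n$ it lies in $\mathrm{Ball}(2\sqrt n)$. Stirling's formula gives
$$\frac1n\ln\big(\gamma(\mathcal C)|\Sigma|\big)\ge\frac12\ln\frac2{0.542}-0.415-o(1)>0.2378.$$
On the other hand, $\frac1n\ln N_0\to\mathsf h(1/16)<0.23771$. So $N_0/(\gamma(\mathcal C)|\Sigma|)$ is exponentially small.

For each $y$, apply Lemma 5.1 to the directions of the $N(y)$ vectors $x_i-y$ that lie in $\Sigma$. We have $\int N=M|\Sigma|$, and the Cauchy–Schwarz inequality gives $\int N^2\ge M\gamma(\mathcal C)|\Sigma|^2$. Integrating over $y$ yields
$$\frac1M\sum_{i\ne j}\mathcal K(x_i-x_j)\ge(1-O(1/n))\,\gamma(\mathcal C)|\Sigma|^2,\tag{5.4}$$
where
$$\mathcal K(v)=\int1_\Sigma(x)1_\Sigma(x-v)\,F\big(\cos\angle(x,x-v)\big)\,dx.$$
The function $\mathcal K$ is radial and continuous.

It remains to compare $\mathcal K$ with $\bar Q$. Let $X,X'$ be independent and uniform on $\Sigma$. The cosine $u$ of their angle has law $\nu$ and is independent of their norms. When their law is weighted by $F(u)$, the difference $X-X'$ has density $\mathcal K/|\Sigma|^2$. Moreover,
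$$\zeta=\frac{\|X-X'\|^2}8=\frac{(\|X\|-\|X'\|)^2}8+\frac{\|X\|\|X'\|}{\rho^2}\,\xi.$$
Given the norms, this is an affine function of $\xi$ with slope at least one, and $0\le\zeta-\xi=O(1/n)$. By (5.3), the weighted density of $\zeta$ is at most $(1+O(1/n))\zeta^be^{-\zeta}/\Gamma(b+1)$.

Under the probability density $\bar Q/\int\bar Q$, the variable $\|v\|^2/8$ has exactly this Gamma density. Both functions are radial and continuous away from the origin. Hence
$$\mathcal K(v)\le(1+O(1/n))\,|\Sigma|^2\,\frac{\bar Q(v)}{\int\bar Q}\qquad(v\ne0).$$
Substituting in (5.4) proves the lemma. ∎

For general $\sigma$, let $z\sim N(0,\sigma^2I_n)$. Since $Q(\|v\|/2\sigma)=\Pr\{\|z-v\|<\|z\|\}$, Fubini's theorem and Stirling's formula give
$$K_n:=\int_{\mathbb R^n}Q\Big(\frac{\|v\|}{2\sigma}\Big)dv=V_nE\|z\|^n=\frac{(2\pi\sigma^2)^{n/2}\,\Gamma(n)}{\Gamma(\frac n2)\Gamma(\frac n2+1)}=\Big(1+O\Big(\frac1n\Big)\Big)\frac{(8\pi\sigma^2)^{n/2}}{\sqrt{2\pi n}}.\tag{5.5}$$

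**Lemma 5.3** (AWGN converse). *Fix $\kappa>0$. Uniformly over $\delta\in[\delta^*-0.415,\ \delta_{\rm cr}-\kappa]$ and FCs with $\gamma(\mathcal C)\ge(1-\frac1n)e^{n\delta}$,*
$$P_e(\mathcal C)\ge(1-O(1/n))\,e^{n\delta}K_n.$$

*Proof.* We may assume $P_e(\mathcal C)\le e^{n\delta}K_n$. By (5.5), this is at most $e^{-n(E_{\rm cr}(\infty)+\kappa)}$ for large $n$.

Apply Theorem 4.1 with $P=\max\{P_e(\mathcal C),e^{-n^2}\}$. The resulting FC has $\gamma(\mathcal C')\ge(1-\frac2n)e^{n\delta}$, and its squared distances are at least $4\kappa n$. Lemma 5.2 and (5.2) give
$$(1+e^{-cn})P\ge U(\mathcal C')\ge(1-O(1/n))\,e^{n\delta}K_n.$$
The right side is much larger than $e^{-n^2}$, so $P=P_e(\mathcal C)$. ∎

*Proof of the converse part of Theorem 5.1.* Let $S$ have NLD $\delta$. Put
$$N=nt,\qquad\bar g=\frac{E\{G^{-1}\ln G\}}{E\{G^{-1}\}},\qquad\kappa=\min\Big\{0.0004,\ \frac{\delta_{\rm cr}^H-\delta}{2t}\Big\}.$$

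Given $H^n$, the received constellation lies in an $N$-dimensional subspace. The noise orthogonal to that subspace does not affect decoding. Within it we have an AWGN channel, and the NLD per real dimension is
$$\delta'=\frac1t\Big(\delta-\frac1n\sum_l\ln G_l\Big).$$
Let $\mathcal A$ be the event $|\frac1n\sum_l\ln G_l-\bar g|\le\kappa t$. Since $\frac12\ln2+0.068+0.0004<0.415$, on $\mathcal A$ we have $\delta'\in[\delta^*-0.415,\ \delta_{\rm cr}-\kappa]$.

Choose $a\to\inf ty$ along a sequence with $M(S,a)/a^N\to e^{n\delta}$, and consider the FCs $H^n(S\cap\mathrm{Cb}(a))$. Within the subspace, their neighborhoods of any fixed radius have volume at most $(1+o(1))a^N\prod_lG_l$ as $a\to\infty$. After scaling by $\sigma$, Lemma 5.3 therefore applies to them on $\mathcal A$ for large $a$.

The error probability of a point in such an FC is at most its error probability in the whole received IC. Hence
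$$P_e(S)\ge(1-O(1/n))\,e^{n\delta}K_N\,E\Big\{1_{\mathcal A}\prod_lG_l^{-1}\Big\}.$$
The expectation equals $(E\{G^{-1}\})^n$ times the probability of $\mathcal A$ under the i.i.d. law weighted by $G^{-1}$. Under that law, $\ln G$ has mean $\bar g$ and finite variance. By Chebyshev's inequality, the probability of $\mathcal A$ is $1-O(1/n)$. Together with (5.5), this is the lower bound in (5.1). ∎

### 5.3 Direct Part

This part is the classical averaging argument. Let $f(v)=E\{Q(\|H^nv\|/2\sigma)\}$. A change of variables for each $H^n$ gives
$$\int_{\mathbb R^N}f(v)\,dv=K_N(E\{G^{-1}\})^n.$$
By the union bound and the Minkowski–Hlawka–Siegel theorem, some lattice $\Lambda$ of NLD $\delta$ satisfies
$$P_e(\Lambda)\le\sum_{v\in\Lambda\setminus\{0\}}f(v)\le e^{n\delta}K_N(E\{G^{-1}\})^n.$$
By (5.5), this completes the proof of Theorem 5.1. ∎

### 5.4 Relation to the Power Constrained Model

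Fix $A<\infty$ and $0<R<R_{\rm cr}(A)$. Every code with SNR at most $A$ and at least two codewords has $P_e\ge Q(\sqrt{nA})$. So Theorem 4.1 applies, with $P=P_e$, to any sequence of codes of rate $R$ that does at least as well as the random coding exponent. For equal energy codes we can also evaluate the optimum. Put
$$x_A^2=\frac12\Big(1+\sqrt{1+\frac{A^2}4}\Big),\qquad R_1(A)=\mathsf h\Big(\frac{x_A-1}2\Big).$$

**Theorem 5.2.** *For every $0<A<\infty$ we have $R_1(A)<R_{\rm cr}(A)$. Fix $R$ strictly between them. Among codes of $M=\lceil e^{nR}\rceil$ points on the sphere $\|x\|^2=nA\sigma^2$, the optimal average error probability in the AWGN channel is*
$$\big(1-O(e^{-cn})\big)(M-1)\int Q\Big(\sqrt{nA(1-u)/2}\Big)\,\nu(du)$$
*for some $c=c(A,R)>0$.*

*Proof.* Let $F(u)$ be the integrand. Independent uniform codewords give the upper bound $(M-1)\int F\,d\nu$.

Craig's formula $Q(x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\vartheta)}d\vartheta$ shows that all derivatives of $F$ are nonnegative on $[-1,1)$. The density of $F\,d\nu$ has exponent
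$$-\frac{A(1-u)}4+\frac12\ln(1-u^2).$$
This function is strictly concave. Its maximum is $-(E_{\rm cr}+R_{\rm cr})$, attained at $u=\sqrt{1-x_A^{-2}}$.

Choose $\ell>(x_A-1)/2$ with $\mathsf h(\ell)<R$, and let $k=\lceil\ell n\rceil$. By (G3), the limit of $u_k$ exceeds the maximizer. Laplace's method then gives $h_0\ge(1-O(e^{-cn}))\int F\,d\nu$. By (2.1) we may take $L=O(n)$, so $N_0/M$ is exponentially small. By Lemma 5.1, every set $\mathcal C'$ of at least $M/2$ points on the sphere satisfies
$$U(\mathcal C')\ge(1-O(e^{-cn}))\,|\mathcal C'|\int F\,d\nu.\tag{5.6}$$
Applying this to the subset given by Theorem 4.1 proves the lower bound.

Finally, write $x=x_A>1$. Then $R_{\rm cr}=\frac12\ln(x^2+x\sqrt{x^2-1})$, and
$$\frac d{dx}(R_{\rm cr}-R_1)=\frac12\sum_{j\ge1}\Big(4^{-j}\binom{2j}j-\frac2{2j+1}\Big)x^{-2j-1}.$$
The coefficients are negative for $j=1,2$ and positive afterwards. So $x^6$ times the derivative is decreasing, and the difference first increases and then decreases. Its limits at $x=1$ and $x=\infty$ are $0$ and $\frac32\ln2-1>0$. Hence it is positive. ∎

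**Sharpness of the threshold.** Inequality (5.6) uses only $R>R_1$. Take $R$ slightly above $R_{\rm cr}$. Shannon's spherical codes then have an error exponent arbitrarily close to $E_{\rm cr}(A)$ and strictly larger than $E_{\rm cr}+R_{\rm cr}-R$. By (5.6), every subset with at least half of their codewords has a union bound exponentially larger than their error probability. So Theorem 4.1 fails with any smaller threshold. The case $A=\infty$ follows because $E_{\rm cr}(A)\to E_{\rm cr}(\infty)$.

## 6 Summary and Conclusions

At every fixed NLD below the critical one, the best IC for the AWGN channel is asymptotically a minimizer of the sum of pairwise error probabilities. On an interval below the critical NLD we found the optimal error probability with its constant. This covers i.i.d. fading of full column rank under the moment condition of Theorem 5.1. On that interval, no full dimensional constellation improves on random lattices by a constant factor.

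Three questions remain open.

- Our results do not cover the critical point itself.
- At lower densities, Theorem 4.2 identifies the optimal error probability with a minimal energy but does not evaluate it. The constant $0.415$ is essentially the Kabatiansky–Levenshtein packing exponent, and it enters only through Lemma 5.2. Any extension of that lemma would widen the interval in Theorem 5.1.
- For fading channels, we proved that the union bound gives the optimal error probability only on this interval. We do not know whether it does so at all lower densities.

## Appendix A: Proof of the Local Counting Lemma

Let $W_i$ be the part of the Voronoi cell of $x_i$ within distance $2\sqrt n$ of $x_i$. By Markov's inequality, it has probability at least $\frac12-\frac14$ under $\phi_i$. Its volume is therefore at least $(2\pi)^{n/2}/4$.

For $y'\in W_i$ we have $\|y-y'\|^2\le2\|z_i\|^2+8n$, so
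$$e^{-\|z_i\|^2/16}\le e^{n/4}e^{-\|y-y'\|^2/32}.$$
Integrate over the essentially disjoint sets $W_i$ and sum:
$$\sum_ie^{-\|z_i\|^2/16}\le4e^{n/4}\,\frac{(32\pi)^{n/2}}{(2\pi)^{n/2}}\le e^{4n}.$$
Jensen's inequality now gives
$$\frac D4\le\ln\sum_iq_ie^{\|z_i\|^2/4}=\ln\frac{\sum_ie^{-\|z_i\|^2/4}}{\sum_ie^{-\|z_i\|^2/2}}\le4n+\frac{\|z_\ast\|^2}2.\qquad∎$$

## Appendix B: Proof of the Spherical Energy Lemma

Let $h$ be the polynomial of degree at most $2k-1$ that agrees with $F$ and $F'$ at $u_1,\dots,u_k$. Put $h_0=\int h\,d\nu$ and $\Pi_j(u)=\prod_{i\le j}(u-u_i)$.

**Positivity.** All divided differences of $F$ are nonnegative. Newton's formula thus writes $h$ as a nonnegative combination of the polynomials $\Pi_j^2$ and $\Pi_j\Pi_{j+1}$, for $0\le j<k$. By (G1) and (G2), $h$ is positive definite, so $h_0\ge0$. Also $h\ge0$ on $[u_k,1]$.

The remainder formula gives
$$F(u)-h(u)=\Delta(u)p_k(u)^2,\tag{B.1}$$
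where $\Delta(u)$ is a positive multiple of the divided difference $F[u_1,u_1,\dots,u_k,u_k,u]$. So $\Delta$ is nonnegative and nondecreasing. In particular $h\le F$, and (G1) gives
$$\sum_{i\ne j}F(\langle v_i,v_j\rangle)\ge N^2h_0-Nh(1).\tag{B.2}$$

**The diagonal term.** Let $l_i$ be the Lagrange basis polynomials at the nodes. Hermite's formula is
$$h(u)=\sum_i\Big[F(u_i)+\big(F'(u_i)-2l_i'(u_i)F(u_i)\big)(u-u_i)\Big]l_i(u)^2.$$
The polynomial $(u-u_i)l_i^2$ is a multiple of $p_kl_i$, so its integral is zero. Hence $h_0=\sum_iF(u_i)\int l_i^2d\nu$.

The Gegenbauer equation $(1-u^2)p_k''-(n-1)up_k'+k(k+n-2)p_k=0$ gives
$$2l_i'(u_i)=\frac{p_k''(u_i)}{p_k'(u_i)}=\frac{(n-1)u_i}{1-u_i^2}.$$
Since $u_i\ge-u_k$, the bracket in Hermite's formula at $u=1$ is at most $(1+2L+\frac n{1-u_k})F(u_i)$. Expanding $l_i$ in $p_0,\dots,p_{k-1}$ and using the Cauchy–Schwarz inequality,
$$l_i(1)^2\le\sum_{j<k}p_j(1)^2\int l_i^2d\nu\le\binom{n+k}k\int l_i^2d\nu.$$
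Thus $h(1)\le N_0h_0$, and (B.2) becomes the claimed energy bound.

**The mean value.** We first show that
$$\int_{u>u_k}p_k^2\,d\nu\ge\frac1{k+1}.\tag{B.3}$$
Put $\lambda=(n-2)/2>1$ and $\omega(\vartheta)=\sin^\lambda\vartheta\;p_k(\cos\vartheta)$. The measure $p_k^2d\nu$ corresponds to a multiple of $\omega^2d\vartheta$, and by [19, §4.7],
$$\omega''+\Phi\,\omega=0,\qquad\Phi(\vartheta)=(k+\lambda)^2-\frac{\lambda(\lambda-1)}{\sin^2\vartheta}.$$
The zeros of $\omega$ divide $[0,\pi]$ into $k+1$ intervals, which we compare by Sturm's method.

Let $\vartheta_0\in(0,\pi/2]$ be a zero, and put $\omega_\pm(s)=|\omega(\vartheta_0\pm s)|$. We have $\Phi(\vartheta_0-s)\le\Phi(\vartheta_0+s)$. While both functions are positive,
$$(\omega_-'\omega_+-\omega_-\omega_+')'=\big(\Phi(\vartheta_0+s)-\Phi(\vartheta_0-s)\big)\omega_-\omega_+\ge0.$$
The expression being differentiated vanishes at $s=0$. So $\omega_-/\omega_+$ is nondecreasing from its initial value $1$. Consequently the interval to the left of $\vartheta_0$ is at least as long as the one to its right, and carries at least as much of $\omega^2d\vartheta$. By symmetry about $\pi/2$, the first interval has the largest mass. This proves (B.3).

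Since $\Delta$ is nondecreasing, its mean under the probability measure $p_k^2d\nu$ is at most its conditional mean on $\{u>u_k\}$. Using (B.1), (B.3) and $h\ge0$ on that set, we conclude that
$$\int F\,d\nu-h_0\le(k+1)\int_{u>u_k}(F-h)\,d\nu\le(k+1)\int_{u>u_k}F\,d\nu.\qquad∎$$
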